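# The Price of the Kernel in Stackelberg Batch Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stackelberg batch policy learning avoids Bellman closedness by letting a follower check Bellman residuals with a kernel. A larger kernel admits more comparator policies but makes the check noisier. We determine the exact price of this choice. Suppose the kernel has eigenvalues $\kappa_j$, the value class is realizable, and the value and policy classes have log-cardinality $L$. In the worst case over kernels with these eigenvalues, the minimax regret from $n$ transitions is of order
$$\sqrt{\frac Ln}+\frac1{\sqrt n}\Big(L\sum_{j\le n^2/L}\kappa_j^2\Big)^{1/4}.$$
This holds for every spectrum, with no logarithmic gap. Root-$n$ regret is therefore attainable exactly when the kernel is square-integrable. In contrast, a follower that maximizes an empirical weighted Bellman error over any weight class pays for the trace, up to a logarithm. For Sobolev kernels of order $\beta$ in dimension $d$, the formula is exact for the kernel itself, and root-$n$ regret holds if and only if $\beta>d/4$.

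## 1 Introduction

Batch reinforcement learning (RL) seeks a good policy from previously logged transitions. Since the data may cover only part of the environment, a common strategy is to evaluate each policy pessimistically and return the one with the best evaluation. The usual analysis requires the value class to be closed under Bellman updates (Xie et al., 2021; Cheng et al., 2022). Realizability and coverage alone cannot replace this condition (Foster et al., 2022).

Zhou and Qu (2023) proposed a leader-follower game that avoids closedness. The leader chooses a policy. The follower answers with a value function that has a low initial value and a small weighted average Bellman error. The weights range over a ball of a reproducing kernel Hilbert space (RKHS), which turns the follower's penalty into a double integral that U-statistics can estimate. They state a regret bound of order $n^{-1/3}$.

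The kernel enters their method as a computational device, but it also decides which policies the leader can compete with. A comparator is protected from excessive pessimism when its density ratio has a small RKHS norm. One would therefore like the RKHS to be large. Existing kernel guarantees assume a bounded diagonal, which forces a finite trace, although the U-statistic never evaluates the diagonal. This suggests the following question:

*"How large can the follower's kernel be, and what regret must any algorithm pay to compete with the policies it admits?"*

We answer it in three parts. First, we show that the game pays only for a truncated Hilbert–Schmidt norm of the kernel, and we prove a matching lower bound for all algorithms. The bounds agree in the sample size, the class size, the comparator's norm and the entire spectrum.

Second, we show that the standard minimax losses cannot attain this rate. A follower that takes a supremum of empirical weighted residuals pays for the trace, whatever its weight class and penalty.

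Third, we study Sobolev kernels. The smoothness threshold for root-$n$ regret is $d/4$, half of what a bounded kernel requires. At the threshold, the minimax regret is exactly of order $(\log n)^{1/4}/\sqrt n$.

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines the game, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Works

The kernel Bellman loss and its U- and V-statistics are due to Feng et al. (2019). Feng et al. (2021) derived root-$n$ confidence intervals from the V-statistic of a bounded kernel. General weight classes appear in Uehara et al. (2020) and Zanette and Wainwright (2022). The closest regret bound is that of Zhu et al. (2023), of order $\sqrt{\log(|\mathcal Q||\Pi||\Omega|)/n}$ when a finite weight class $\Omega$ contains the comparator's ratio. For policy evaluation, van der Laan and Kallus (2026) estimate the ratio itself, with an error governed by the complexity of the ratio class. Root-$n$ regret for small weight classes is thus known. To our knowledge, its extension beyond the trace class and the minimax dependence on the kernel are new.

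Our proofs use several existing ideas. Hilbert–Schmidt norms and the threshold $d/4$ are familiar from nonparametric testing and quadratic functionals (Bickel and Ritov, 1988; Ingster, 1993; Tang and Yang, 2023). Our trimmed loss combines the batching argument of Lugosi and Mendelson (2019) with subset trimming as in Steinhardt et al. (2018). The pessimism argument follows Xie et al. (2021). The device of hiding reachable states among unreachable states of equal value comes from Foster et al. (2022). We adapt it to an arbitrary spectrum and, for the critical Sobolev kernel, to logarithmically many overlapping scales.

## 3 Preliminaries

Consider a Markov decision process (MDP) with finitely many actions, possibly random rewards in $[0,1]$, discount $\gamma\in(0,1)$ and known initial law $\nu$. Put $V=1/(1-\gamma)$. A policy $\pi$ has value function $q^\pi$, Bellman operator $\mathcal B^\pi$ and normalized discounted visitation $d_\pi$. Its return is $J(\pi)=q^\pi(\nu,\pi)$, where a distribution in an argument denotes averaging. Regret is measured by
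$$\operatorname{Gap}(\pi,\widehat\pi)=(1-\gamma)\big(J(\pi)-J(\widehat\pi)\big).$$

We observe $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $x_i=(s_i,a_i)\sim\mu$. We are given a finite policy class $\Pi$ and a finite class $\mathcal Q$ of $[0,V]$-valued functions.

**Assumption 1 (Realizability).** For each $\pi\in\Pi$, some $q\in\mathcal Q$ has $\|q-q^\pi\|_\infty\le V/\sqrt n$.

The tolerance allows $\mathcal Q$ to be a net of an infinite class.

**Assumption 2 (Reference measure).** We have $\mu\le\bar\mu\,\mu_0$ for a known probability measure $\mu_0$ and a constant $\bar\mu\ge1$.

A *spectrum* is a sequence $1=\kappa_1\ge\kappa_2\ge\dots>0$. A *kernel* with this spectrum is a formal sum $K=\sum_j\kappa_j\,e_j\otimes e_j$, where the $e_j$ are orthonormal in $L_2(\mu_0)$. For $w=\sum_jc_je_j$, put $\|w\|_K^2=\sum_jc_j^2/\kappa_j$. For a Mercer kernel this is the RKHS norm. The kernel is square-integrable exactly when $\sum_j\kappa_j^2<\infty$.

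We call $w$ a *weight* of $\pi$ if
$$d_\pi(ds,a)=\pi(a|s)\,w(s,a)\,\mu(ds,a).$$
Separating the known factor $\pi(a|s)$ allows discontinuous policies to have smooth weights. Finally, for $L\ge\log 2$ define
$$k=\lceil n^2/L\rceil,\qquad H=\Big(\sum_{j\le k}\kappa_j^2\Big)^{1/2},\qquad \varepsilon_n=\sqrt{\frac{L+H\sqrt L}{n}}.$$

## 4 Stackelberg Policy Learning with Large Kernels

Truncate the kernel at rank $k$, with feature map $\varphi=(\sqrt{\kappa_j}\,e_j)_{j\le k}$. For a pair $(\pi,q)$, let
$$\Delta_i=r_i+\gamma q(s_i',\pi)-q(x_i),\qquad X_i=\pi(a_i|s_i)\,\Delta_i\,\varphi(x_i).$$
The population kernel loss is $u(\pi,q)=\|\mathbb EX_1\|^2$. We use two estimates of it.

The *plain loss* is the usual U-statistic,
$$\widehat U(\pi,q)=\frac1{n(n-1)}\sum_{i\ne j}\langle X_i,X_j\rangle.$$

The *trimmed loss* is designed for large classes. Put $N=\lceil64L\rceil$ and suppose $n\ge2N$. Form $2N$ disjoint batches of size $\lfloor n/(2N)\rfloor$, and let $Y_1,\dots,Y_N,Y_1',\dots,Y_N'$ be the batch means of the $X_i$. Write $\bar Y_T$ for the average over $T\subseteq[N]$, and set
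$$\widehat U(\pi,q)=\min_{|S|,|S'|\ge3N/4}\ \ \max_{\substack{T\subseteq S,\ T'\subseteq S'\\ |T|,|T'|\ge N/2}}\langle\bar Y_T,\bar Y'_{T'}\rangle.$$

Neither estimate multiplies a residual by itself. With either one, the game is
$$\begin{aligned}
\text{Leader:}&\quad \widehat\pi\in\arg\max_{\pi\in\Pi}\ \widehat q_\pi(\nu,\pi),\\
\text{Follower:}&\quad \widehat q_\pi\in\arg\min_{q\in\mathcal Q}\ (1-\gamma)\,q(\nu,\pi)+\lambda\widehat U(\pi,q).
\end{aligned}$$

## 5 Main Results

### 5.1 Regret Analysis

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Theorem 5.1 (Best-Effort Regret).** *Suppose Assumptions 1 and 2 hold, and let $n\ge2$, $R\ge1$ and $\delta\in(0,1)$. Use the trimmed loss with $L\ge\log(2|\mathcal Q||\Pi|/\delta)$, or the plain loss with $L\ge|\mathcal Q||\Pi|/\delta$. Set $\lambda=R/(V\varepsilon_n)$. With probability at least $1-\delta$, for all $\pi\in\Pi$ and all $w$ with $\|w\|_K\le R$,*
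$$\operatorname{Gap}(\pi,\widehat\pi)\le C\bar\mu VR\,\varepsilon_n+2V\,\|d_\pi-\pi w\mu\|_1 .$$

Here $\|\cdot\|_1$ is the total variation norm, and the last term vanishes when $w$ is a weight of $\pi$. The theorem needs no Bellman closedness and no boundedness of the eigenfunctions. It also holds, with the same proof, if the factor $\pi(a|s)$ is deleted from both $X_i$ and $\pi w\mu$. That is the convention of Zhou and Qu.

For the lower bounds we give the learner stronger assumptions.

**Definition 5.1.** An *$(L,R)$-family* is a set of two-action MDPs that share $\mu$, $\nu$, $K$, $\mathcal Q$ and $\Pi$, all known to the learner, with $|\mathcal Q||\Pi|\le e^L$. In each member, $\Pi$ contains an optimal policy $\pi^*$. Moreover, every policy has $q^\pi\in\mathcal Q$ and a weight with $\|w\|_K\le R$.

**Theorem 5.2 (Minimax Lower Bound).** *Fix any spectrum, $2\le L\le n$ and $R\ge12$. There is an $(L,R)$-family, with $\mu=\mu_0$ and a kernel of this spectrum, such that every algorithm has, on some member and with probability at least $1/7$,*
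$$\operatorname{Gap}(\pi^*,\widehat\pi)\ge c\,\gamma^2(1-\gamma)\min\{1,R\varepsilon_n\}.$$

Hence, for fixed $\gamma$ and $\bar\mu$, the minimax regret at confidence $9/10$ is of order $\min\{1,R\varepsilon_n\}$. For fixed $L$ and $R$, **it is $O(n^{-1/2})$ if and only if $\sum_j\kappa_j^2<\infty$**. For fixed classes, the plain loss already attains the optimal rate.

### 5.2 Limits of Weight-Class Followers

Most minimax methods use an empirical loss of the form $\sup_{\tau\in\Omega}|n^{-1}\sum_i\tau(x_i)\Delta_i|$. This is a seminorm of the residual vector $\Delta\in\mathbb R^n$. So are its self-normalized variants and the square root of any kernel V-statistic.

**Definition 5.2.** A *weight-class follower* measures $\Delta$ by a seminorm, which may depend on $\pi$, on $x_1,\dots,x_n$ and on the learner's prior knowledge. It never selects $q$ if another member of $\mathcal Q$ has a strictly smaller initial value and no larger seminorm.

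This covers every nondecreasing penalty and every feasible hard constraint on such a loss.

**Theorem 5.3 (Weight Classes Pay the Trace).** *Fix any spectrum and $n\ge4$. There is a $(2,12)$-family, with $\mu=\mu_0$ and a kernel of this spectrum, with the following property. For every weight-class follower, the leader's policy has, on some member and with probability at least $1/64$,*
$$\operatorname{Gap}(\pi^*,\widehat\pi)\ge\frac{c\,\gamma^2(1-\gamma)}{\log n}\Big(\frac1n\sum_{j=4}^n\kappa_j\Big)^{1/2}.$$

For $\kappa_j=j^{-s}$ and fixed classes, the separation is polynomial:

| Decay | Minimax regret | Lower bound for weight-class followers |
|---|---|---|
| $1/2<s<1$ | $n^{-1/2}$ | $n^{-s/2}/\log n$ |
| $s=1/2$ | $n^{-1/2}(\log n)^{1/4}$ | $n^{-1/4}/\log n$ |
| $0<s<1/2$ | $n^{-s}$ | $n^{-s/2}/\log n$ |

### 5.3 A Case Study with Sobolev Kernels

Theorem 5.2 chooses the eigenfunctions, and its weights can be large in supremum norm. Neither freedom is needed for Sobolev kernels.

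Take the torus $\mathbb T^d$ as state space, with two actions and uniform $\mu_0$. For $\beta>0$, let $K$ be diagonal in the real Fourier basis of each action, with eigenvalue $(1+|\omega|^2)^{-\beta}$ at frequency $\omega$. Then $\|\cdot\|_K$ is the Sobolev norm of order $\beta$, and $\kappa_j\asymp j^{-2\beta/d}$. For $2\le L\le n$,
$$\varepsilon_n\asymp\sqrt{\frac Ln}+\Big(\frac L{n^2}\Big)^{\beta/d}+\mathbf 1\{\beta=d/4\}\,\frac{(L\log n)^{1/4}}{\sqrt n}.\tag{1}$$

**Theorem 5.4 (Exact Sobolev Rate).** *There are constants $c,R_0$, depending only on $d$ and $\beta$, such that the following holds for $2\le L\le n$. The Sobolev kernel has an $(L,R_0)$-family with $\bar\mu=8^d$ and $\sup_\pi\|d_\pi/\mu\|_\infty\le R_0$ on which every algorithm has, for some member and with probability at least $1/7$,*
$$\operatorname{Gap}(\pi^*,\widehat\pi)\ge c\,\gamma^2(1-\gamma)\,\varepsilon_n.$$

Together with Theorem 5.1, this shows that (1) is the minimax rate for every $\beta>0$. In particular, a bounded density ratio alone gives no polynomial rate, as Foster et al. (2022) already imply. The best-effort guarantee of Zhou and Qu therefore needs a condition relating the comparator to the kernel.

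## 6 Conclusion

The statistical price of the follower's kernel is its Hilbert–Schmidt norm, truncated at rank $n^2/L$. The Stackelberg game attains this price with a loss that omits the diagonal, while empirical suprema over weights pay for the trace.

Our results concern global equilibria of the empirical game, and direct evaluation of the trimmed loss takes time exponential in $L$. We have not optimized the dependence on $\gamma$. The lower bounds use data distributions that charge unreachable states, so they do not settle the case of trajectory data.

## Appendix

### A. Proof of Theorem 5.1

**Lemma A.1.** *With probability at least $1-\delta$, every $(\pi,q)\in\Pi\times\mathcal Q$ satisfies*
$$|\widehat U-u|\le u/2+C\bar\mu V^2\varepsilon_n^2.\tag{2}$$

*Proof.* Fix $(\pi,q)$ and put $v=\mathbb EX_1$. Since $|\Delta_1|\le V$,
$$\operatorname{Cov}(X_1)\preceq\bar\mu V^2\operatorname{diag}(\kappa_1,\dots,\kappa_k).$$

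*Plain loss.* Its variance is
$$\frac4nv^\top\operatorname{Cov}(X_1)v+\frac{2\|\operatorname{Cov}(X_1)\|_F^2}{n(n-1)}\le\frac{4\bar\mu V^2u}n+\frac{4\bar\mu^2V^4H^2}{n^2}.$$
By Chebyshev's inequality, except with probability $1/L$,
$$|\widehat U-u|\le2\sqrt{\bar\mu V^2uL/n}+2\bar\mu V^2H\sqrt L/n.$$
This implies (2), and a union bound finishes this case.

*Trimmed loss.* Let $\xi_b=Y_b-v$ and $\xi_b'=Y_b'-v$, with common covariance $\Gamma$. Each batch has at least $n/(4N)$ samples, so
$$\tau:=\|\Gamma\|_{\rm op}\le4N\bar\mu V^2/n,\qquad h:=\|\Gamma\|_F\le4N\bar\mu V^2H/n.$$
Let $\sigma_b$ be independent random signs. For any bounded $G\subset\mathbb R^k$, symmetrization and the contraction inequality give
$$\mathbb E\sup_{g\in G}\sum_b|\langle g,\xi_b\rangle|\le N\sup_{g\in G}\|\Gamma^{1/2}g\|+2\,\mathbb E\sup_{g\in G}\Big\langle g,\sum_b\sigma_b\xi_b\Big\rangle.\tag{3}$$
Put $g_T=\sum_{b\in T}\xi_b$. Taking $G=\{\Gamma^{1/2}y:\|y\|\le1\}$ yields
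$$\mathbb E\max_T\|\Gamma^{1/2}g_T\|\le N\tau+2\sqrt N h.$$
Next condition on the $\xi_b$ and apply (3) to the $\xi_b'$, with $G=\{g_T:T\subseteq[N]\}$. This gives
$$\mathbb E\max_T\sum_b|\langle g_T,\xi_b'\rangle|\le N(N\tau+2\sqrt Nh)+2\sum_b\mathbb E\Big|\Big\langle\xi_b,\sum_{b'}\sigma_{b'}\xi'_{b'}\Big\rangle\Big|\le N^2\tau+4N^{3/2}h.$$
Also $\mathbb E\sum_b|\langle v,\xi_b\rangle|\le N\sqrt{\tau u}$. Expanding the inner product around $v$, we obtain
$$\mathbb E\max_{|T|,|T'|\ge N/2}\big|\langle\bar Y_T,\bar Y'_{T'}\rangle-u\big|\le4\sqrt{\tau u}+4\tau+16h/\sqrt N.$$

Let $\mathcal E$ be the set of $2N$-tuples of vectors for which this maximum is at most $u/2+40\tau+32h/\sqrt N$. By Markov's inequality, $\mathbb P(\mathcal E)\ge1/2$. A product measure on $p$ coordinates satisfies
$$\mathbb P(\mathcal E)\,\mathbb P(\text{Hamming distance to }\mathcal E\ge t)\le e^{-t^2/(2p)}$$
(McDiarmid, 1998). So, except with probability $2e^{-N/64}\le2e^{-L}$, the batch means can be moved into $\mathcal E$ by changing fewer than $N/4$ of them.

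Call the unchanged batches clean. Taking $S,S'$ to be the clean batches proves the upper bound in (2). For any admissible $S,S'$, their clean subsets have size at least $N/2$, which proves the lower bound. A union bound completes the proof. ∎

We now work on the event (2). Write
$$D_\pi=(1-\gamma)\big(J(\pi)-\widehat q_\pi(\nu,\pi)\big),\qquad u_\pi=u(\pi,\widehat q_\pi).$$
The function supplied by Assumption 1 has Bellman error at most $2V/\sqrt n$ pointwise, so its population loss is at most $4\bar\mu V^2/n$. Comparing the follower's choice with this function and using (2), we find that for every $\pi\in\Pi$,
$$\lambda u_\pi/2\le D_\pi+E,\qquad E=C\bar\mu VR\varepsilon_n.\tag{4}$$
In particular, $-D_{\widehat\pi}\le E$.

For the comparator, telescoping gives $D_\pi=\mathbb E_{d_\pi}[\mathcal B^\pi\widehat q_\pi-\widehat q_\pi]$. Decompose $w=\langle y,\varphi\rangle+w_{>k}$ with $\|y\|\le R$. Since $\kappa_{k+1}\le H/\sqrt k\le\varepsilon_n^2$, we have $\mathbb E_\mu|w_{>k}|\le\sqrt{\bar\mu}R\varepsilon_n$. Hence
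$$D_\pi\le R\sqrt{u_\pi}+F,\qquad F=\sqrt{\bar\mu}\,VR\varepsilon_n+V\|d_\pi-\pi w\mu\|_1.$$
Using $R\sqrt{u_\pi}\le R^2/\lambda+\lambda u_\pi/4$ and (4), we get $D_\pi\le2R^2/\lambda+E+2F$. The leader's optimality now gives
$$\operatorname{Gap}(\pi,\widehat\pi)\le D_\pi-D_{\widehat\pi}\le2R^2/\lambda+2E+2F.\qquad∎$$

### B. Two Families of MDPs

Both families are indexed by $\theta\in\{0,1\}^m$. Block $j\le m$ has a start set $A_j$, a hidden set $B_j$ and a set $Z_j$ with $\mu(Z_j)=0$. There is also a sink $O$. The initial law gives mass $\nu_A/m$ to each $A_j$ and the rest to $O$, uniformly on each set. Under $\mu$, actions are uniform on $\{0,1\}$.

Unless stated otherwise, a state pays zero and moves to $O$. Moving to a set means moving to a uniform point of it.

Let $\Pi=\{\pi_\theta\}$, where $\pi_\theta$ plays $\theta_j$ on $A_j$ and $0$ elsewhere. For a policy $\pi$, let $\bar\pi_j$ be its average probability of action $1$ on $A_j$. In both families, all policies will have the same value function $q_\theta$, and for some $g>0$,
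$$\operatorname{Gap}(\pi_\theta,\pi)=\frac gm\sum_j|\theta_j-\bar\pi_j|.\tag{5}$$
We take $\mathcal Q=\{q_\theta\}$, so $|\mathcal Q||\Pi|=4^m$. Let $\mathbb P_\theta$ be the law of the data, averaged over any random choices in the construction.

**Lemma B.1.** *Suppose $\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$ whenever $\theta,\theta'$ differ in one coordinate. Then every algorithm has $\operatorname{Gap}\ge g/8$ with probability at least $1/7$ on some member.*

*Proof.* For uniform $\theta$, the two-point testing bound gives $\mathbb E|\theta_j-\bar\pi_j|\ge1/4$ for the returned policy. So the gap has mean at least $g/4$, and it never exceeds $g$. ∎

**The bandit family.** Take $\nu_A=1$, and suppose $\mu(A_j\times\{1\})\le1/(4\rho^2m)$ for some $\rho\ge1$. Put $\eta=\frac14\min\{1,\rho\sqrt{m/n}\}$. On $A_j$, action $0$ pays $1/2$, and action $1$ pays a Bernoulli reward of mean $1/2+(2\theta_j-1)\eta$.

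Neighboring data laws have Kullback–Leibler divergence at most $\frac n{4\rho^2m}\cdot\frac{64\eta^2}3\le\frac13$. By Pinsker's inequality, Lemma B.1 applies with $g=(1-\gamma)\eta$.

**The hidden family.** Independently for each $j$, choose a random set of *open* states in $B_j$. Its law does not depend on $\theta$, and each state is open with the same probability $\phi\le1/3$. The other states of $B_j$ are *closed*.

The set $Z_j$ pays $\theta_j$. A state in $B_j$ has three possible outcomes (reward, destination):
$$(\gamma,O),\qquad(0,Z_j),\qquad(0,O).$$
Put $\alpha_j=(1+\theta_j)/3$ and $P^0=(\frac13,\frac13,\frac13)$. Open and closed states use the outcome laws
$$P^{\rm op}=(\alpha_j,0,1-\alpha_j),\qquad P^{\rm cl}=\frac{P^0-\phi P^{\rm op}}{1-\phi}.$$
Averaged over the open set, every hidden state has outcome law $P^0$, whatever $\theta_j$ is. Both $P^0$ and $P^{\rm op}$ give value $\gamma\alpha_j$, so $P^{\rm cl}$ does too.

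On $A_j$, action $1$ enters the open set with probability $\zeta$, by a rule that does not depend on $\theta$. Action $0$ pays $\gamma^2\zeta/2$. Thus $q_\theta$ does not depend on the open sets, and no policy reaches $Z_j$. Equation (5) holds with
$$g=(1-\gamma)\gamma^2\nu_A\zeta/6.$$

### C. Proof of Theorem 5.2

Put $\rho=R/12$, $m=\lfloor L/\log4\rfloor$, $n_0=n/m$ and $M=\lceil n_0^2\rceil$. Note that $L/3\le m\le L$. For $t\le M$, define
$$\bar\kappa_t=\kappa_{3mt+2},\qquad\Lambda^2=\sum_t\bar\kappa_t^2,\qquad p_t=\frac{\bar\kappa_t}{4n_0\Lambda},\qquad b^2=\sum_t\bar\kappa_tp_t=\frac{\Lambda}{4n_0}.$$
Then $b^2\le\sum_tp_t\le\sqrt2/4$ and $b^2\le\kappa_2$.

**Construction.** Use the hidden family, with $A_j$ and $Z_j$ single states and $O$ an interval. The set $B_j$ consists of $M$ groups of three states. Independently in each group, one uniformly chosen state is open, so $\phi=1/3$.

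Under $\mu$, group $t$ of each block has mass $p_t/m$, spread uniformly, and $A_j$ has mass $b^2/m$. The remaining mass, at least $1/4$, is uniform on $O$. Set $\nu_A=\min\{1,\rho b\}$ and $\zeta=1$. Action $1$ at $A_j$ enters the open state of group $t$ with probability $\bar\kappa_tp_t/b^2$.

**The kernel.** Let $w_0$ be the action-independent weight of the policy that always plays $0$. It is constant on $A=\bigcup_jA_j$, constant on $O$, and zero elsewhere. Choose an orthonormal basis $e_1,e_2$ of $\operatorname{span}(\mathbf 1_A,\mathbf 1_O)$ with $e_1\propto w_0$. Assign the indices $3m(t-1)+3,\dots,3mt+2$ to the normalized indicators of the $3m$ states in the groups numbered $t$. Use mean-zero functions on $O$ for all remaining indices.

Every policy has a weight $w_0+w_O+w_B$, where $w_O$ is a multiple of $\mathbf 1_O$ and $w_B$ is supported on open states. We have
$$\|w_0\|_K^2\le4\rho^2+16,\qquad\|w_O\|_K\le4\nu_A/\sqrt{\kappa_2}\le4\rho.$$
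On an open state of group $t$, $w_B\le6\rho\bar\kappa_t/b$. Therefore
$$\|w_B\|_K^2\le m\sum_t\frac{p_t}{3m}\cdot\frac{36\rho^2\bar\kappa_t}{b^2}=12\rho^2.$$
The total norm is at most $(\sqrt{20}+4+\sqrt{12})\rho\le R$.

**Indistinguishability.** Say that a sample *touches* a group if it starts or ends there. For group $t$ of block $j$, this has probability at most $3p_t/(2m)$. Some group of block $j$ is therefore touched twice with probability at most $\frac98n_0^2\sum_tp_t^2=\frac9{128}$.

Condition on all the $x_i$ and on the groups touched. This information has a law that depends neither on $\theta$ nor on the open states. If no group of block $j$ is touched twice, the remaining parts of the samples touching that block are independent. Each has law $P^0$ or is uniform on a group, regardless of $\theta_j$. All other samples are independent of these and unaffected by $\theta_j$. So Lemma B.1 applies, with $g=(1-\gamma)\gamma^2\min\{1,\rho b\}/6$.

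**Combining the families.** In the bandit family, take $\mu(A_j)=1/(2\rho^2m)$ and put the remaining mass on $O$. All policies have the same weight, of $L_2(\mu)$ norm at most $4\rho$. Taking $e_1$ proportional to it gives an $(L,R)$-family.

Finally, monotonicity of the spectrum gives $3m\Lambda^2\ge H^2-(3m+1)$. Hence $H\sqrt m/n\le7b^2+2m/n$, and
$$\varepsilon_n\le C\max\{b,\sqrt{m/n}\}.$$
Choose the family that corresponds to the larger term. ∎

### D. Proof of Theorem 5.3

**Construction.** Use one start state $A$, $n$ pairs of hidden states, two states $Z_\pm$ of $\mu$-mass zero, and the sink $O$. Independently in each pair, one uniformly chosen state is open and the other is closed. Put
$$p=\frac1{4n},\qquad\bar\kappa_t=\kappa_{2t+2},\qquad b^2=p\sum_{t\le n}\bar\kappa_t\ge\frac1{8n}\sum_{j=4}^n\kappa_j.$$
Each pair has $\mu$-mass $p$, while $\mu(A)=b^2$ and $\nu(A)=b$. The remaining mass is on $O$. Action $1$ at $A$ enters the open state of pair $t$ with probability $p\bar\kappa_t/b^2$. Closed states move to $Z_+$ or $Z_-$ with equal probability. All other transitions go to $O$.

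Choose the kernel as in Appendix C, giving pair $t$ the indices $2t+1$ and $2t+2$. The same calculation bounds every policy's weight norm by $12$.

Let $D=\lceil\log_4(2n)\rceil$ and $\eta=1/(512D)$. We describe rewards as deviations from $1/2$ and values as deviations from $V/2$. Open states pay $\gamma\eta$, the states $Z_\pm$ pay $\eta\pm\frac14$, and $(A,0)$ pays $\gamma^2\eta/2$. All other reward deviations are zero.

The true value function $q_1$ equals $\gamma\eta$ on all hidden states and $\gamma^2\eta$ at $(A,1)$. Let $q_0$ agree with $q_1$, except that it is $0$ on hidden states and at $(A,1)$, and $-\eta$ on $Z_\pm$. Take $\mathcal Q=\{q_0,q_1\}$, and let $\Pi$ consist of the constant policies $\pi_0,\pi_1$.

The residual of $q_0$ is $+\gamma\eta$ at open states and $-\gamma\eta$ at closed states. The residual of $q_1$ is an independent $\pm\gamma/4$ at each sample from a closed state. All other residuals vanish.

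**Comparing the losses.** With probability at least $1-n4^{-D}\ge1/2$, no pair contains more than $D$ of the $x_i$. Fix such a design, and let $\|\cdot\|$ be the follower's seminorm for $\pi_1$. For $S\subseteq[n]$, let $\ell(S)$ be the expected seminorm of a vector with independent random signs on $S$ and zeros elsewhere. The function $\ell$ is subadditive, and it is monotone by Jensen's inequality.

Let $I$ index the hidden samples. Split $I$ into $D$ sets, each meeting every pair at most once. Within each set, the signs of $\Delta^{q_0}$ are independent and uniform, so
$$\mathbb E\|\Delta^{q_0}\|\le\gamma\eta D\,\ell(I).$$
By Markov's inequality, $\|\Delta^{q_0}\|>\gamma\ell(I)/16$ has probability at most $1/32$.

The set $I_c$ of closed samples has the same law as $I\setminus I_c$. Hence $\ell(I_c)\ge\ell(I)/2$ with probability at least $1/2$. Any Rademacher sum $W$ in a seminormed space satisfies $\mathbb E\|W\|^2\le2(\mathbb E\|W\|)^2$ (Latała and Oleszkiewicz, 1994). The Paley–Zygmund inequality then gives $\|W\|\ge\frac12\mathbb E\|W\|$ with probability at least $1/8$. Thus $\|\Delta^{q_1}\|\ge\gamma\ell(I)/16$ with probability at least $1/16$.

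Altogether, $\|\Delta^{q_0}\|\le\|\Delta^{q_1}\|$ with probability at least $1/64$. On this event the follower answers $\pi_1$ with $q_0$. The leader then selects $\pi_0$, whose gap is $(1-\gamma)b\gamma^2\eta/2$. By averaging, the same probability bound holds for some fixed choice of open states. ∎

### E. Proof of Theorem 5.4

In this section, constants may depend on $d$ and $\beta$.

**Construction.** Fix four separated cubes $A,B,Z,O\subset\mathbb T^d$ of side $1/8$. Let $\mu$ be uniform on $(A\cup B\cup O)\times\{0,1\}$, and take $\nu_A=1$. Let $m$ be the largest power of $2^d$ with $4^m\le e^L$, and put $n_0=n/m$. Split $A,B,Z$ into congruent cubes $A_j,B_j,Z_j$.

A weight that is constant on $A$ and on $O$ extends smoothly to the torus by fixed cutoffs. So the bandit family with $\rho=1$ gives the first term of (1).

For the other terms, use the hidden family with a finite set of *levels* $l$. At level $l$, split $B_j$ into $k_l=2^{ld}$ dyadic cells of side $h_l\asymp(mk_l)^{-1/d}$. Partition these cells into groups of size $1/\phi_l$, a power of two. Open one uniformly chosen cell in each group, independently across groups and levels. A state is open if it lies in some open cell, so $\phi=1-\prod_l(1-\phi_l)$.

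With probability $b_l$, action $1$ on $A_j$ enters a uniformly chosen open cell of level $l$ in $B_j$. The position in that cell follows a rescaled copy of a fixed smooth density supported in $(0,1)^d$. Thus $\zeta=\sum_lb_l$.

Write $\phi_{\le l}=\sum_{l'\le l}\phi_{l'}$. For a small absolute constant $c_0\le1/4$, we will require
$$\sum_l\phi_l\le\tfrac13,\qquad b_l\le\phi_l^2,\qquad k_l\ge n_0,\qquad n_0^2\sum_l\frac{\phi_l\phi_{\le l}}{k_l}\le c_0.\tag{6}$$

**Lemma E.1.** *Under (6), neighboring data laws have total variation distance at most $1/2$.*

*Proof.* Fix $j$ and condition on the other blocks. Whenever a sample enters $B_j$, also reveal its level and cell. Let $P_\sigma$ be the law of one sample given the choice $\sigma$ of open cells in block $j$. Its average $\bar P$ does not depend on $\theta_j$. For an independent copy $\sigma'$, put $G=\int dP_\sigma\,dP_{\sigma'}/d\bar P-1$. Then
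$$1+\chi^2(\mathbb E_\sigma P_\sigma^n,\bar P^n)=\mathbb E(1+G)^n\le\mathbb Ee^{nG}.$$

Let $E_l$ be the union of the open cells of level $l$, and set
$$v_l=\frac{\mathbf 1_{E_l}-\phi_l}{1-\phi_l},\qquad y_l=1-\prod_{l'\le l}(1-v_{l'}).$$
Write $y$ for the last $y_l$. The outcome law at $s\in B_j$ is $P^0+y(s)(P^{\rm op}-P^0)$, and $\chi^2(P^{\rm op},P^0)=2/3$. Below, integrals use normalized volume on $B_j$, primes refer to $\sigma'$, and $c_\mathsf g$ is the open cell of group $\mathsf g$. A direct calculation gives
$$nG=\frac{2n_0}9\int yy'+\frac{n_0}6\sum_l\frac{b_l}{k_l\phi_l^2}\sum_{\mathsf g\text{ at level }l}\big(\mathbf 1\{c_\mathsf g=c'_\mathsf g\}-\phi_l\big).$$

Expose the levels from coarse to fine. Let $y_-$ be the function preceding $y_l$, with $y_-=0$ at the first level. It is constant on cells of level $l$, and it always satisfies $|y_-|\le1$ and $\int y_-^2\le2\phi_{\le l}$. Moreover,
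$$y_ly_l'-y_-y_-'=y_-'(1-y_-)v_l+y_-(1-y_-')v_l'+(1-y_-)(1-y_-')v_lv_l'.$$
If $F$ is constant on cells, with mean $\bar F$ on $\mathsf g$, then
$$\int_\mathsf gFv_l=\frac{F(c_\mathsf g)-\bar F}{k_l(1-\phi_l)},\qquad
\int_\mathsf gFv_lv_l'=\frac{F(c_\mathsf g)\mathbf 1\{c_\mathsf g=c_\mathsf g'\}-\phi_l\big(F(c_\mathsf g)+F(c_\mathsf g')-\bar F\big)}{k_l(1-\phi_l)^2}.$$

Consequently $nG=\sum_{l,\mathsf g}W_{l,\mathsf g}$, where the terms of level $l$ are independent and centered given the coarser levels. By (6), $|W_{l,\mathsf g}|\le Cn_0/k_l\le C$. The conditional variance of $W_{l,\mathsf g}$ is at most $C(n_0/k_l)^2$ times the mean of $\phi_l+y_-^2+y_-'^2$ on $\mathsf g$. Summed over the $k_l\phi_l$ groups, these variances are at most $Cn_0^2\phi_l\phi_{\le l}/k_l$.

A centered variable $W$ bounded by a constant satisfies $\mathbb Ee^W\le\exp(C\,\mathbb EW^2)$. Applying this one level at a time gives $\mathbb Ee^{nG}\le e^{Cc_0}\le5/4$. For either value of $\theta_j$, the mixture is therefore within total variation $1/4$ of $\bar P^n$. Averaging over the other blocks finishes the proof. ∎

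**Norm of the weights.** Any policy's weight is constant and at most $6$ on each of $A$ and $O$. On $B$ it equals $\sum_lf_l$, where $f_l$ is a sum of disjoint bumps of width $h_l$, height at most $Cb_l/\phi_l$ and total volume at most $\phi_l$. By (6), the weight is uniformly bounded.

Let $t=\lfloor\beta\rfloor+1$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Define $\Psi_l(\omega)=h_l^{-2\beta}\big(1+(h_l\langle\omega\rangle)^{2t}\big)$. Rescaling the bumps and summing geometric series give, respectively,
$$\sum_\omega\Psi_l(\omega)|\widehat f_l(\omega)|^2\le C\frac{b_l^2}{\phi_l}h_l^{-2\beta},\qquad\sum_l\Psi_l(\omega)^{-1}\le C\langle\omega\rangle^{-2\beta}.$$
By Cauchy–Schwarz over $l$,
$$\|w\|_K^2\le C+C\sum_l\frac{b_l^2}{\phi_l}(mk_l)^{2\beta/d}.\tag{7}$$

It remains to choose parameters that satisfy (6) and keep (7) bounded.

**The second term of (1).** Use one level, the first with $k_l\ge n_0^2/c_0$. Take $\phi_l=1/4$ and $b_l=(mk_l)^{-\beta/d}/16$. Then (6) holds, (7) is bounded, and $\zeta\asymp(L/n^2)^{\beta/d}$.

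**The third term of (1).** Let $\beta=d/4$. We may assume that $n$ is large and $L\le\log n$, since otherwise the first term dominates up to a constant. Use all levels with $n_0^{7/4}\le k_l\le n_0^2$. Their number is $T\asymp\log n$. Let $\phi_l$ be the largest power of two not exceeding $c_1\sqrt{k_l/T}/n_0$, and set
$$b_l=T^{-3/4}m^{-1/4}n_0^{-1/2}.$$
For large $n$ we have $k_l\phi_l\ge1$, so the groups exist. We also have $\phi_l^2\ge c\,n_0^{-1/4}/T\ge b_l$. Geometric summation gives $\phi_{\le l}\le C\phi_l$, so the first and last conditions of (6) hold for small $c_1$. Each summand in (7) is at most $C/T$. Finally,
$$\zeta=T^{1/4}m^{-1/4}n_0^{-1/2}\asymp\frac{(L\log n)^{1/4}}{\sqrt n}.$$

Applying Lemma B.1 to the family with the largest of the three terms proves the theorem. ∎

## References

- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
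- Cheng, C.-A., Xie, T., Jiang, N. and Agarwal, A. (2022). Adversarially trained actor critic for offline reinforcement learning. *ICML*.
- Feng, Y., Li, L. and Liu, Q. (2019). A kernel loss for solving the Bellman equation. arXiv:1905.10506.
- Feng, Y., Tang, Z., Zhang, N. and Liu, Q. (2021). Non-asymptotic confidence intervals of off-policy evaluation: primal and dual bounds. arXiv:2103.05741.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.
- Ingster, Y. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. *Mathematical Methods of Statistics*.
- Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*.
- Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*.
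- McDiarmid, C. (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*.
- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. *AISTATS*.
- Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.
- Zanette, A. and Wainwright, M. (2022). Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.
- Zhou, W. and Qu, A. (2023). Stackelberg batch policy learning. arXiv:2309.16188.
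- Zhu, H., Rashidinejad, P. and Jiao, J. (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. arXiv:2301.12714.
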